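# Consistency and Inconsistency of Cross-Validated Weighted Kernel Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted kernel deconvolution estimator of Hazelton and Turlach is studied in the form recommended for practice, with a ridge parameter $\gamma$ chosen by five-fold likelihood cross-validation. The setting is univariate, with normal errors, a normal kernel, a bandwidth between $n^{-1/3}$ and $n^{-1/8}$, and a target whose oracle weights have finite variance. We give explicit bounded, continuous targets, with any prescribed number of finite moments, for which the $L^1$ error converges in probability to 2, its largest possible value. The cause is that cross-validation drives $\gamma$ polynomially below $1/n$, where the estimate of these targets breaks up into spikes. Restricting the search to $\gamma\ge n^{-\alpha}$, with $0<\alpha<1$, restores consistency for every target of finite variance. Both exponents in this repair are sharp. It fails for every $\alpha>1$, and no lower limit on $\gamma$ suffices if only a moment of order less than two is assumed.

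Key words: Cross-validation, Density estimation, Inconsistency, Measurement error, Ridge penalty, Weights.

## 1 Introduction

This article asks whether a data driven method of density deconvolution converges to its target. The observations are
$$Y_i=X_i+Z_i\qquad(i=1,\ldots,n),$$
where the $X_i$ have unknown density $f$, the $Z_i$ have known density $\eta$, and all these variables are independent. The density of the data is $g=f*\eta$.

The classical estimator of $f$ changes the kernel (Carroll and Hall, 1988; Stefanski and Carroll, 1990). Hazelton and Turlach (2009) keep the kernel and reweight the data, using
$$\hat f_\gamma(x)=\frac1n\sum_{i=1}^n w_iK_h(x-Y_i).\tag{1}$$
Writing $\breve g$ for the unweighted kernel estimate, the weights minimize
$$\int(\hat f_\gamma*\eta-\breve g)^2+\frac\gamma n\sum_{i=1}^nw_i^2\quad\text{subject to}\quad w_i\ge0,\quad\sum_{i=1}^n w_i=n.\tag{2}$$
To select $\gamma$ they split the sample at random into five blocks of nearly equal size and maximize
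$$CV(\gamma)=\sum_{j=1}^5\ \sum_{i\in\text{block }j}\log q_{j,\gamma}(Y_i),\tag{3}$$
where $q_{j,\gamma}$ is $\hat f_\gamma*\eta$ computed without block $j$. Their simulations use this procedure, while their consistency theorem concerns only $\gamma=0$.

We show that the procedure is inconsistent for some explicit targets that satisfy their assumptions. The failure occurs with probability tending to one along the whole sequence of sample sizes. We also determine how far it can be repaired by placing a lower limit on $\gamma$.

Several lines of earlier work are related. Likelihood cross-validation of a bandwidth is consistent for compactly supported densities under mild conditions (Chow et al., 1983), but tails can make it oversmooth (Schuster and Gregory, 1981; Hall, 1987). Our Theorem 4 is in that tradition. In our main example, Theorem 3, the tails push the selector towards too little regularization.

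For linear deconvolution methods, Rice (1986) and Wahba and Wang (1990) studied when a parameter suited to the convolved function is also suited to the target. Botosaru and Powell (2026) discuss undersmoothing by cross-validation in deconvolution. Yang et al. (2020) developed a quadratic programming estimator with a different penalty, and Kent and Ruppert (2022) obtained consistency and rates for a continuous version of it. These results do not cover (2) and (3), where the constraints are essential to the failure.

Polyanskiy and Wu (2020) used complex analysis to show that the unpenalized maximum likelihood estimator of a normal mixture has few atoms; see also Han et al. (2026). We borrow their idea of treating the optimality conditions as statements about an entire function. With a ridge penalty we need a lower bound on the size of that function, rather than a count of its zeros.

Section 2 locates the critical order of $\gamma$. Section 3 treats cross-validation, and section 4 concludes. The proofs are in the appendices.

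## 2 The Ridge Penalty in Theory

Let $\phi_s$ be the normal density with mean zero and variance $s^2$. We make the following assumptions.

(i) $K=\eta=\phi_1$. Any other normal error variance reduces to this case by rescaling.

(ii) The bandwidths used for the full sample and the five training samples lie in $[n^{-1/3},n^{-1/8}]$ with probability tending to one. They may depend on all the data, but not on $\gamma$.

(iii) $\int f^2/g<\infty$.

Assumption (ii) covers every selector of the usual exact order $n^{-1/5}$. Assumption (iii), taken from Hazelton and Turlach (2009), says that the oracle weights $f(Y_i)/g(Y_i)$ have finite variance.

**Theorem 1.** *Assume (i)–(iii), and let $\gamma\ge0$ depend on $n$ and possibly on the data.*

*(a) If $\gamma\to0$ and $n\gamma/\sqrt{\log n}\to\infty$ in probability, then $\|\hat f_\gamma-f\|_1\xrightarrow{P}0$.*

*(b) Suppose that $f(x)\ge C^{-1}\exp(-|x|^\beta)$ for all $x$, for some $C>0$ and $0<\beta<1$. If $\Pr(\gamma\le n^{-1-\delta})\to1$ for some $\delta>0$, then $\|\hat f_\gamma-f\|_1\xrightarrow{P}2$.*

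The proof is in appendix B. Part (b) includes $\gamma=0$, so Theorem 1 of Hazelton and Turlach (2009) does not hold as stated: pointwise consistency would imply $L^1$ consistency. The characteristic function argument that ends their proof yields only weak convergence.

## 3 Selection of the Ridge Parameter

Let $\Gamma_n\subset(0,\infty)$ be a non-random set of candidates. We denote by $\hat\gamma$ any measurable choice in $\Gamma_n$ with
$$CV(\hat\gamma)\ge\sup_{\gamma\in\Gamma_n}CV(\gamma)-1.$$
This includes every exact maximizer. The original proposal has $\Gamma_n=(0,\infty)$.

### 3.1 A Restricted Search

**Theorem 2.** *Assume (i)–(iii) and $\mathrm EX^2<\infty$. If $n^{-1}\log n\le\inf\Gamma_n\to0$, then $\|\hat f_{\hat\gamma}-f\|_1\xrightarrow{P}0$.*

The proof is in appendix C.

### 3.2 Comb Densities

Let $u$ be an infinitely differentiable density supported on $[-1,1]$. Consider
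$$f(x)=C_0\Big[\exp\{-(1+x^2)^{1/4}\}+\sum_{l=1}^\infty l^{\,b-a}\,u\{l^b(x-l^c)\}\Big],\tag{4}$$
where $C_0$ is a normalizing constant and
$$a>2,\qquad a-2<b<a-1,\qquad c>1.$$
Following the terminology of Marron and Wand (1992), we call this a comb. Its $l$th tooth has centre $x_l=l^c$, half-width $d_l=l^{-b}$ and mass $p_l=C_0l^{-a}$.

The density is bounded and infinitely differentiable, and it satisfies the lower bound in Theorem 1(b). Its moments of order below $(a-1)/c$ are finite, and its first $j$ derivatives are bounded when $a\ge(j+1)b$.

It also satisfies (iii). By the Cauchy–Schwarz inequality, $\int f^2/g$ is at most the sum of the corresponding integrals for the separate terms of (4). The first is finite, and the others sum to $O(\sum_l p_l/d_l)<\infty$.

**Theorem 3.** *Assume (i) and (ii), and let $f$ be a comb with $a>2c+1$. Suppose that $\inf\Gamma_n\le n^{-\alpha}$ for some $\alpha>1$ and all large $n$. Then $\Pr(\hat\gamma\le n^{-1-\delta})\to1$ for some $\delta>0$, and*
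$$\|\hat f_{\hat\gamma}-f\|_1\xrightarrow{P}2.$$

For example, $(a,b,c)=(7/2,\,8/5,\,6/5)$ gives a target with finite variance and bounded derivative. Taking $a$ large gives any prescribed number of moments.

**Theorem 4.** *Assume (i) and (ii), and let $f$ be a comb with $a<2c+1$. If each $\Gamma_n$ is unbounded above, there is an $\epsilon>0$ such that $\Pr(\|\hat f_{\hat\gamma}-f\|_1>\epsilon)\to1$.*

In Theorem 4, taking $a$ near $2c+1$ gives any prescribed moment of order below two. Alternatively, taking $a$ near 2 and $b$ near 0 gives any prescribed number of bounded derivatives. Both theorems are proved in appendices D and E. Together with Theorem 2 they give the following result.

**Corollary.** *Assume (i) and (ii). Let $r>0$ and $\Gamma_n=[n^{-\alpha},\infty)$, where $\alpha>0$ and $\alpha\ne1$. The cross-validated estimator is $L^1$ consistent for every $f$ satisfying (iii) and $\mathrm E|X|^r<\infty$ if and only if $\alpha<1$ and $r\ge2$.*

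### 3.3 The Source of the Failure

The following heuristic may help in reading the proofs. Fitting a very narrow tooth of mass $p$ by weights spread over a width $t$ costs about $\gamma p/t$ in penalty and $p^2t^4$ in discrepancy. The fitted width is therefore about $t=(\gamma/p)^{1/5}$. Least squares compensates for the lowered peak by giving the tooth extra mass, of order $pt^2$.

Over the whole comb this surplus has order $\gamma^\vartheta$, where
$$\vartheta=\frac{a+2b-1}{a+5b}\in\Big(\frac25,\frac12\Big).$$
The sum constraint recovers the surplus by setting all weights in the far tail to zero. Held-out observations in that tail receive very low likelihood, so cross-validation favours a smaller $\gamma$. Because $\vartheta<1/2$, the surplus still exceeds the sampling error $n^{-1/2}$ when $\gamma=1/n$. The selector is thus pushed into the range of Theorem 1(b).

## 4 Conclusions

For normal errors, unrestricted likelihood cross-validation can make the weighted kernel estimator asymptotically singular to its target. Imposing $\gamma\ge n^{-1}\log n$ removes the problem under (i)–(iii) when the target has finite variance. The limit cannot be lowered to $n^{-\alpha}$ for any $\alpha>1$, and the variance cannot be replaced by a lower moment.

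These results are asymptotic, and do not conflict with the published simulations at moderate sample sizes. We have not settled the case $\alpha=1$. The targets in Theorem 3 have unbounded second derivative, and we do not know whether the unrestricted selector is consistent for a normal target.

## A Preliminaries

Let $F$ and $P$ be the distributions of $X$ and $Y$. Let $P_n$ denote the empirical distribution, and also averaging over the sample. Put
$$\lambda^2=1+h^2,\quad\omega^2=1+2h^2,\quad k=\phi_\lambda*\phi_\lambda,\quad G=\frac1n\sum_iw_i\delta_{Y_i},\quad q=G*\phi_\lambda.$$
Thus $\hat f_\gamma=G*\phi_h$ and $q=\hat f_\gamma*\eta$. The Karush–Kuhn–Tucker conditions for (2) give a multiplier $\nu$ such that the function
$$D=\nu+P_n*\phi_\omega-G*k=\nu+\xi+(F-G)*k,\qquad\xi=(P_n-P)*\phi_\omega,\tag{5}$$
satisfies
$$D(Y_i)\le\gamma w_i,\quad\text{with equality when }w_i>0.\tag{6}$$

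Inequalities below hold on events of probability tending to one, simultaneously for all $h$ in (ii) and all $\gamma$ in the stated range. They therefore apply to data driven values. They also apply to the training samples and the blocks, whose sizes are of order $n$. Constants $C$ may depend on $f$ and on fixed parameters. We write $x\lesssim y$ for $x\le(\log n)^Cy$, and $x\asymp y$ when $x/y$ lies between positive constants.

For all intervals $I$,
$$|P_n(I)-P(I)|\le\{P(I)/n\}^{1/2}\log n+n^{-1}\log^2n.\tag{7}$$
This follows by applying Bernstein's inequality to the intervals whose endpoints are $j/n$-quantiles of $P$, and sandwiching the others. For a finite signed measure $\mu$ and an interval $J$, integration by parts gives
$$\Big|\int_Jv\,d\mu\Big|\le\Big(\sup_J|v|+\int_J|v'|\Big)\sup_{I\subset J}|\mu(I)|.\tag{8}$$
In particular $\sup(|\xi|+|\xi'|)\lesssim n^{-1/2}$.

Let $w_0$ be the oracle weights rescaled to have mean one, and let $G_0$ be the corresponding measure. By (iii) the rescaling factor is $1+O_P(n^{-1/2})$, and $P_nw_0^2\le C$. The functions $(f/g)1_I$ form a VC class with square integrable envelope, so (van der Vaart and Wellner, 1996, Theorem 2.14.1)
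$$\sup_I|G_0(I)-F(I)|=O_P(n^{-1/2}).\tag{9}$$

**Lemma 1.** *There is a $\rho_n=O_P(n^{-1}\sqrt{\log n})$, free of $\gamma$ and $h$, such that*
$$\tfrac12\|(G-G_0)*\phi_\lambda\|_2^2+\gamma P_n\{w(w-w_0)\}+\int D_-\,dG_0\le\rho_n,\tag{10}$$
*where $D_-=\max(-D,0)$. Moreover*
$$\|(G-F)*\phi_\lambda\|_2^2+\gamma P_nw^2+\int|D|\,dG_0\le C(\gamma+n^{-1}\log n),\tag{11}$$
$$\sup|q-g*\phi_h|\lesssim\gamma^{1/2}+n^{-1/2}.\tag{12}$$

*Proof.* Put $e=(G_0-G)*\phi_\lambda$. Evaluating $\int D\,d(G_0-G)$ by (5) and by (6) gives
$$\|e\|_2^2+\gamma P_n\{w(w-w_0)\}+\int D_-\,dG_0=-\int e\,\{(P_n-G_0*\phi_1)*\phi_h\}.$$
Apply Parseval's identity and split the integral at frequency $2\sqrt{\log n}$. With $\psi$ denoting characteristic functions, the right side is at most $a_n\|e\|_2+Cn^{-2}$, where
$$a_n^2=\int_{|t|\le2\sqrt{\log n}}|\psi_{P_n}(t)-\psi_{G_0}(t)e^{-t^2/2}|^2\,dt.$$
The estimator $\psi_{P_n}(t)$ is unbiased for $\psi_g(t)$, and before rescaling $\psi_{G_0}(t)$ is unbiased for $\psi_f(t)$. Both have variance at most $C/n$. Hence $a_n^2=O_P(n^{-1}\sqrt{\log n})$, and (10) holds with $\rho_n=a_n^2/2+Cn^{-2}$.

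The same calculation gives $\|(G_0-F)*\phi_\lambda\|_2^2\le\|(G_0-F)*\phi_1\|_2^2=O_P(1/n)$. Now (11) follows from $2ww_0\le w^2+w_0^2$ and $\int D_+\,dG_0=\gamma P_n(ww_0)$. Fourier inversion, split at the same frequency, gives (12). ∎

## B Proof of Theorem 1

**Part (a).** We adapt the usual convergence argument for Tikhonov regularization (Engl et al., 1996). By (10),
$$P_n(w-w_0)^2\le\rho_n/\gamma+|P_n\{w_0(w-w_0)\}|.$$
Given $\epsilon>0$, choose a real Schwartz function $v$ with compactly supported Fourier transform and $\|v-f/g\|_{L^2(P)}<\epsilon$. By Parseval's identity and Lemma 1,
$$\Big|\int v\,d(G-G_0)\Big|\le C_v\|(G-G_0)*\phi_\lambda\|_2=o_P(1).$$
The Cauchy–Schwarz inequality therefore gives
$$P_n(w-w_0)^2\le o_P(1)+\{\epsilon+o_P(1)\}\{P_n(w-w_0)^2\}^{1/2}.$$
Since $\epsilon$ is arbitrary, $\|\hat f_\gamma-G_0*\phi_h\|_1\le P_n|w-w_0|=o_P(1)$.

By (8) and (9), $\sup|(G_0-F)*\phi_h|=O_P(n^{-1/6})$. Also $\|f*\phi_h-f\|_1\to0$. Hence $\|G_0*\phi_h-f\|_1=2\int(f-G_0*\phi_h)_+\to0$ in probability, which proves (a).

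**Part (b).** We may assume $\delta<1$. Put $\kappa=\delta/4$ and $T=\sqrt{\log n}$.

*Step 1: $D$ is small on average.* By (5) and (11), $\sup(|D-\nu|+|D'|)\lesssim n^{-1/2}$. Some weight is positive and some weight is at most one. By (6), $D\ge0$ somewhere and $D\le\gamma$ somewhere, so $\sup|D|\lesssim n^{-1/2}$.

Let $J$ be the interval $|x|\le(\log n)^{2/\beta}$. From (8), (9) and (11) we get $\int_J|D|f\lesssim1/n$. The lower bound on $f$ then gives
$$\int_{\mathbb R}|D(x)|e^{-|x|^\beta}\,dx\lesssim1/n.\tag{13}$$

*Step 2: $D$ is not too small on $[-1,1]$.* For $z=x+iy$ in the upper half-plane define, with principal branches,
$$\Theta(z)=\exp\Big\{-\frac{i\kappa T^2}{\pi}\log\frac{z-1}{z+1}\Big\}\exp\Big\{-\frac{(1-iz)^\beta}{\cos(\beta\pi/2)}\Big\}.$$
The first factor has modulus $\exp(\kappa T^2\varphi/\pi)$, where $\varphi$ is the angle subtended at $z$ by $[-1,1]$. On the real line this modulus is $n^\kappa$ inside the interval and 1 outside. At height $y$ the angle is largest at $x=0$, where it equals $2\arctan(1/y)\le2/y$.

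The second factor has modulus at most $e^{-|x|^\beta}$. Its modulus at a fixed height is also largest at $x=0$, because $\cos\beta s\ge(\cos s)^\beta$ for $|s|<\pi/2$.

Put $\theta(x)=e^{iTx}\Theta(x)$. Shifting the contour upwards shows that $\int\theta=0$ and that, for $v>0$,
$$\theta*\phi_v(x)=e^{iTx-T^2v^2/2}\int\Theta(x+t+iTv^2)\phi_v(t)\,dt.$$
Taking $v^2=2\lambda^2$ gives
$$\sup|\theta*k|\le n^{-1}e^{\kappa T/\pi}.\tag{14}$$
Taking $v=1$ gives $\theta*\phi_1=n^{-1/2}\Theta(iT)\chi_n$, where
$$\chi_n(x)=e^{iTx}(R_n*\phi_1)(x),\qquad R_n(x)=\frac{\Theta(x+iT)}{\Theta(iT)}.$$
Since $\beta<1$, we have $|\Theta(iT)|=e^{(2\kappa/\pi+o(1))T}$.

Now $|R_n(x)|\le\min\{1,\exp(CT^\beta-|x|^\beta)\}$, and differentiating $\log\Theta$ shows that $R_n(x)\to e^{2i\kappa x/\pi}$ pointwise. By dominated convergence and the Riemann–Lebesgue lemma, $\mathrm E\chi_n(Y)$ and $\mathrm E\chi_n(Y)^2$ tend to zero, while $\mathrm E|\chi_n(Y)|^2$ has a positive limit. As $|\chi_n|\le1$, the variable $\sqrt n(P_n-P)\operatorname{Re}\chi_n$ has a nondegenerate normal limit. Thus
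$$|(P_n-P)\chi_n|\ge n^{-1/2}/\log n.$$

We also have $\sup|\chi_n'|+\|\chi_n''\|_1\le CT^3$. By (7) and (8), replacing $\chi_n$ by $\chi_n*\phi_{\sqrt2h}$ changes the left side by $\lesssim hn^{-1/2}$. Therefore
$$|(P_n-P)(\theta*\phi_\omega)|\ge n^{-1}e^{(2\kappa/\pi+o(1))T}.$$
With (5) and (14) this gives $|\int\theta D|\ge n^{-1}e^{\kappa T/\pi}$. On the other hand, (13) gives
$$\Big|\int\theta D\Big|\le2n^\kappa\sup_{[-1,1]}|D|+n^{-1}(\log n)^C.$$
Since $e^{\kappa T/\pi}$ exceeds every power of $\log n$,
$$\sup_{[-1,1]}|D|\ge n^{-1-\delta/4}.\tag{15}$$

*Step 3: the weights occupy a small set.* Fix $A>1$. The function $D$ is entire, with $|D(z)|\le Ce^{|z|^2/2}$, so its $j$th Taylor coefficient is at most $C(e/j)^{j/2}$ in modulus. Its Taylor polynomial $\tilde D$ of degree $M=\lceil7\log n/\log\log n\rceil$ is therefore within $n^{-3}$ of $D$ on $[-A,A]$. Let $E$ and $E'$ be the subsets of $[-A,A]$ on which $|\tilde D|\le n^{-1-\delta/2}$ and $\tilde D>n^{-1-\delta/2}$ respectively.

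Remez's inequality (Borwein and Erdélyi, 1995, section 5.1) gives
$$\sup_{[-A,A]}|\tilde D|\le(8A/|E|)^M\sup_E|\tilde D|.$$
Since $M=o(\log n)$, (15) forces $|E|=o(1)$.

By (6), every observation in $E'$ has weight at least $n^{\delta/2}/2$, so $P_n(E')\le2n^{-\delta/2}$. The set $E'$ is a union of at most $M+1$ intervals, and $g$ is bounded below on $[-A,A]$. Hence (7) gives $|E'|=o(1)$.

All atoms of $G$ in $[-A,A]$ lie in $E\cup E'$, which is also a union of at most $M+1$ intervals. Its $\sqrt h$-neighbourhood has length $o(1)$. On the rest of $[-A+1,A-1]$ we have $\hat f_\gamma\le\phi_h(\sqrt h)=o(1)$. As $A$ is arbitrary, $\int\min(\hat f_\gamma,f)\to0$ in probability. The result follows from $\|\hat f_\gamma-f\|_1=2-2\int\min(\hat f_\gamma,f)$. ∎

## C Proof of Theorem 2

Let $P^{(j)}$ be the empirical distribution of block $j$, of size $n_j$. Put $S_j(\gamma)=P^{(j)}\log(q_{j,\gamma}/g)$. Up to a term free of $\gamma$, the criterion (3) equals $\sum_jn_jS_j(\gamma)$. Write $H^2(q,g)=\int(\sqrt q-\sqrt g)^2$.

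The first lemma is a crude form of the bounds of Wong and Shen (1995) and Ghosal and van der Vaart (2001).

**Lemma 2.** *If $\mathrm EX^2<\infty$, then simultaneously for all normal location mixtures $q$ with common component variance in $[1,2]$,*
$$P^{(j)}\log\frac{q+n^{-2}}g\le-H^2(q,g)+Cn^{-1/2}\log^3n.$$

*Proof.* With probability tending to one all observations lie in $J=[-\sqrt n,\sqrt n]$. Every $q$ is analytic and bounded by an absolute constant in the strip $|\operatorname{Im}z|\le2$. On each unit interval it is therefore within $n^{-2}$ of a Taylor polynomial of degree $C\log n$ whose coefficients are bounded and rounded to multiples of $n^{-3}$.

This yields a fixed family of at most $\exp(C\sqrt n\log^2n)$ non-negative functions $\bar q$, vanishing off $J$, such that each $q$ has $q+n^{-2}\le\bar q\le q+3n^{-2}$ on $J$ for some $\bar q$. Apply Markov's inequality to $\prod_i(\bar q/g)^{1/2}(Y_i)$ and take a union bound. For all members of the family,
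$$P^{(j)}\log(\bar q/g)\le2\log\int\sqrt{\bar qg}+Cn^{-1/2}\log^3n.$$
Finally, $\int\sqrt{\bar qg}\le1-H^2(q,g)/2+Cn^{-3/4}$. ∎

**Lemma 3.** *For each $\gamma_*>0$ there is an $\epsilon>0$ such that $\|q-g\|_1>\epsilon$ for all $\gamma\ge\gamma_*$.*

*Proof.* By (6) and (5),
$$\gamma P_n(w-1)^2\le\int D\,d(G-P_n)\le2\sup|D-\nu|\le\|q-g\|_1+o(1).$$
Since $g\ne g*\phi_1$, some bounded interval $I$ has $\Delta=|\int_I(g-g*\phi_1)|>0$. Also $\|q-P_n*\phi_\lambda\|_1\le P_n|w-1|$, and $P_n*\phi_\lambda\to g*\phi_1$ uniformly. Hence
$$\Delta\le\|q-g\|_1+\big[\{\|q-g\|_1+o(1)\}/\gamma_*\big]^{1/2}+o(1),$$
which proves the lemma. ∎

**Lemma 4.** *If $\mathrm EX^2<\infty$ and $\inf\Gamma_n\to0$, then $\hat\gamma\xrightarrow{P}0$.*

*Proof.* Take $\gamma_n\in\Gamma_n$ tending to zero. By (11) and the uniform Lipschitz continuity of the mixtures, $q_{j,\gamma_n}\to g$ uniformly in probability. The corresponding $G$ then gives mass at least $1/2$ to a fixed bounded interval, so
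$$\log q_{j,\gamma_n}(y)\ge-C(1+y^2).\tag{16}$$
Use uniform convergence on a large compact interval, and (16) together with $g\le1$ outside it. This gives $S_j(\gamma_n)\ge-o_P(1)$.

By Lemma 2 and the definition of $\hat\gamma$, we now have $H(q_{j,\hat\gamma},g)\to0$ in probability for each $j$. Since $\|q-g\|_1\le2H(q,g)$, Lemma 3 completes the proof. ∎

Theorem 2 follows from Lemma 4 and Theorem 1(a).

## D The Multiplier for a Comb

Let $f$ be given by (4), and put $\zeta=(a-2)/(2a-2)$. To cover a wide range of $\gamma$ we use a nominal sample size $m\le n$, larger than a suitable constant. We assume that $\gamma\le1/m$, and that either $m=n$ or $\gamma\ge m^{-2}$. The bounds (7) and (11) remain valid with $m$ in place of $n$ on the right.

In this appendix $\lesssim$ hides powers of $\log m$. A quantity is *negligible* if it is $O(m^{-M})$ for every $M$.

### D.1 Cells

Fix a small $\kappa>0$ and put $L=\log^5m$. For $l\ge m^\kappa$ let $J_l=[x_l-L,x_l+L]$. Let $J_0$ be the smallest interval containing the $L$-neighbourhoods of $0$ and of the remaining $x_l$. The gaps between these cells exceed a positive power of $m$.

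Let $\operatorname{dist}(y)$ be the distance from $y$ to $\{0,x_1,x_2,\ldots\}$. The function $\exp(\operatorname{dist}^{1/4})$ is integrable under $F$ and $P$, and so has bounded $P_n$-mean by the law of large numbers. Thus $F$, $P$ and $P_n$ give negligible mass to the complement of the cells. When $m=n$ no observation lies there. Otherwise $P_nw^2\lesssim m$ by (11), and the Cauchy–Schwarz inequality shows that $G$ also gives it negligible mass.

Define the mass errors $A_0=G(J_0)-F(J_0)$ and $A_l=G(J_l)-p_l$. Then
$$A_0+\sum_{l\ge m^\kappa}A_l\ \text{ is negligible},\qquad|A_0|\lesssim m^{c\kappa-1/2}.\tag{17}$$
The second bound comes from integrating $(G-F)*\phi_\lambda$ over the $L$-neighbourhood of $J_0$ and using (11).

Put
$$s_l=(p_l/m)^{1/2},\qquad\varepsilon_l=\min\{(\gamma p_l/d_l)^{1/2},\ \gamma^{2/5}p_l^{3/5}\}.$$
Using $a>2$ and $a-b<2$, and splitting the second sum at $l=\gamma^{-1/(a+5b)}$, we find
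$$\sum_ls_l\le Cm^{-1/2},\qquad\sum_l\varepsilon_l\le C\gamma^\vartheta.\tag{18}$$

### D.2 A Single Tooth

Consider a tooth with $l\ge m^\kappa$ and $p_l\ge m^{\zeta-1}$. Move its centre to the origin, and drop the subscript from $A,p,d,s,\varepsilon$. Let $F_l$ be the tooth as a measure of mass $p$, let $G_l$ be the restriction of $G$ to $J_l$, and put $r=\|(G_l-F_l)*\phi_\lambda\|_2$.

**Lemma 5.** *We have*
$$|A|+\sup_{J_l}(|D-\nu|+|D''|)\lesssim r+s.\tag{19}$$
*For $x$ in any fixed bounded interval and $(mp)^{-1/2}\le\ell\le1$,*
$$D(x)\lesssim\frac{\gamma\,G[x-\ell,x+\ell]}{p\ell}+\ell^2(r+s).\tag{20}$$
*Furthermore*
$$r^2-\nu A\lesssim(\varepsilon+s)(r+\varepsilon+s).\tag{21}$$
*In particular, if $\nu A\le z|A|$ with $z\ge0$, then $r+|A|\lesssim\varepsilon+s+z$.*

*Proof.* Let $\xi_l$ be the convolution of $\phi_\omega$ with the restriction of $P_n-P$ to $J_l$. On $J_l$,
$$D=\nu+\xi_l+(F_l-G_l)*k\tag{22}$$
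up to an error that is negligible together with its first two derivatives. By (7) and (8), $|\xi_l|+|\xi_l''|\lesssim s$. The last term of (22) and its second derivative are at most $Cr$ in modulus. Integrating $(G_l-F_l)*\phi_\lambda$ over $[-2L,2L]$ bounds $|A|$. This proves (19).

On bounded intervals $g\asymp p$. By (7), each of $[x-\ell,x]$ and $[x,x+\ell]$ has empirical mass of order $p\ell$. Each therefore contains an observation of weight at most $CG[x-\ell,x+\ell]/(p\ell)$. Apply (6) at these two points and interpolate linearly, using (19) to bound $D''$. This gives (20).

Next,
$$\int G[x-\ell,x+\ell]\,dF_l(x)\le C(p+A)\,p\min(1,\ell/d).$$
Choose $\ell$ so that $p\ell^2=\max(\varepsilon,s)$. This value is admissible, since $\varepsilon,s\le p$ and $\ell\ge(mp)^{-1/4}$. Either branch of the definition of $\varepsilon$ gives $\gamma p/\max(\ell,d)\le\varepsilon^2$. Integrating (20) therefore yields
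$$\int D\,dF_l\lesssim\varepsilon^2+\varepsilon|A|+(\varepsilon+s)(r+s).$$

Integrate (22) against $F_l-G_l$. Since $\int D\,dG_l\ge0$ by (6), we have, up to a negligible term,
$$r^2-\nu A\le\int D\,dF_l+\Big|\int\xi_l\,d(F_l-G_l)\Big|.$$
By (7) and (8), the Fourier transform of the restriction of $P_n-P$ to $J_l$ has modulus $\lesssim s$ at frequencies up to $L$. Higher frequencies contribute negligibly. Parseval's identity thus shows that the last term is $\lesssim s(r+s)$. This proves (21), and the final assertion follows from (19) and (21). ∎

### D.3 The Balance of Mass

**Lemma 6.** *Let $\alpha>1$ and $\mu>0$ satisfy $\alpha\vartheta<1/2$ and $\mu(a-1)<1/2$.*

*(a) If $\mu(a-1)<\alpha\vartheta$, then $\nu>-n^{-\mu a}$ for all $0<\gamma\le n^{-\alpha}$.*

*(b) If $\mu(a-1)>\alpha\vartheta$, there is a constant $\gamma_*>0$ such that, for all $\gamma\in[n^{-\alpha},\gamma_*]$, the measure $G$ has no mass to the right of $Cn^{\mu c}$.*

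*Proof.* Write $N=m^\mu$. Then $N^{-a}\ge m^{\zeta-1}$ and $N^{1-a}\ge m^{-1/2}$. Call a tooth *light* if $p_l\le N^{-a}$, and *heavy* otherwise. There are $O(N)$ heavy teeth, and the light teeth have total mass of order $N^{1-a}$. Take $\kappa<\mu$.

Suppose that $m=n$ and $\nu\le-N^{-a}$. On the cell of a light tooth, (7) and $\phi_\omega<0.4$ give $D\le\nu+P_n*\phi_\omega<0$. Hence
$$G(J_l)=0\quad\text{for every light tooth.}\tag{23}$$

*Part (a).* Take $m=n$ and suppose that $\nu\le-N^{-a}$. A heavy tooth with $A_l>0$ has $\nu A_l\le0$, so $A_l\lesssim\varepsilon_l+s_l$ by Lemma 5. Then (17), (18) and (23) give
$$N^{1-a}\lesssim n^{-\alpha\vartheta}+n^{c\kappa-1/2}.$$
This is false when $\kappa$ is small.

*Part (b).* Take $m=\min(n,\lfloor1/\gamma\rfloor)$. If $\gamma_*$ is small, then $m$ is large and $m^{-\alpha}\le\gamma\le1/m$; note that $\alpha<5/4$. It suffices to prove $\nu\le-N^{-a}$. This implies $\nu\le-n^{-\mu a}$, and (23) then applies with nominal size $n$.

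Suppose instead that $\nu>-N^{-a}$. Choose $\kappa<\min\{\zeta/2,\,1/(a+5b)\}$ so small that
$$m^{c\kappa-1/2}+N^{1-a}\le m^{-2\kappa}\gamma^\vartheta.\tag{24}$$
We show that the positive mass errors outweigh the negative ones, contrary to (17).

*The negative errors.* Fix an integer $j$ with $2jb\kappa\ge1$. Let $z_i$ and $\pi_i>0$ be the nodes and weights of the $j$-point Gauss rule for the standard normal law. The rule is exact for polynomials of degree below $2j$. It underestimates the mean of $z\mapsto e^{zy}$, because the Hermite interpolant at the nodes lies below a function whose $2j$th derivative is non-negative. With $\rho=\sqrt2\lambda$, it follows that
$$\Psi(y)=\sum_i\pi_i\frac{k(\rho z_i-y)}{k(\rho z_i)}=e^{-y^2/(2\rho^2)}\sum_i\pi_ie^{z_iy/\rho}$$
satisfies $1-Cy^{2j}\le\Psi(y)\le1$.

Consider a heavy tooth with $l\ge m^\kappa$ and $A<0$. Lemma 5 gives $r\lesssim\varepsilon+s+N^{-a}$. Since $G(J_l)\ge\int\Psi\,dG_l$,
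$$-A\le Cpd^{2j}+\sum_i\frac{\pi_i}{k(\rho z_i)}\{(F_l-G_l)*k\}(\rho z_i).$$
Bound the terms in braces by (22), and then by (20) with $\ell=m^{-\kappa}$. As $\gamma m^\kappa\le N^{-a}$ and $d^{2j}\le1/m$, we obtain
$$-A\lesssim p/m+N^{-a}+s+m^{-2\kappa}\varepsilon.$$
A light tooth loses at most its own mass. Summing, and using (17), (18) and (24), the negative errors, including any from $J_0$, have total size
$$\lesssim m^{-2\kappa}\gamma^\vartheta.\tag{25}$$

*The positive errors.* Let $\tau>0$ be sufficiently small in terms of all previous exponents, and put $N_1=(m^{10\tau}/\gamma)^{1/(a+5b)}$. Consider the teeth with $N_1\le l\le2N_1$. They have $l\ge m^\kappa$. They are heavy because $\mu>\alpha\vartheta/(a-1)>\alpha/(a+5b)$.

For such a tooth put $t=(\gamma/p)^{1/5}$. Direct calculation gives
$$d/t\asymp m^{-2\tau},\qquad t\le m^{-2\tau},\qquad\varepsilon=pt^2,\qquad N_1\varepsilon\ge C^{-1}m^{-6\tau}\gamma^\vartheta.$$
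Also $N_1(s+N^{-a})\le C(m^{-1/2}+N^{1-a})$, so (24) gives $s+N^{-a}\le m^{-3\tau}\varepsilon$. In particular $t\ge(mp)^{-1/4}$.

We claim that $A\ge m^{-3\tau}\varepsilon$. Suppose not. By (19), and (20) with $\ell=1$, we have $\nu\lesssim\gamma+r+s$. Considering the signs of $\nu$ and $A$,
$$\nu A\lesssim(\gamma+r+s)\varepsilon+N^{-a}(r+s).$$
Since $\gamma=\varepsilon t^3\le\varepsilon$, (19) and (21) give $r+|A|\lesssim\varepsilon$. Now (20) with $\ell=t$ yields
$$D(x)\lesssim\gamma/t=t^2\varepsilon\qquad(|x|\le1).\tag{26}$$

Evaluating (22) at zero gives, up to a negligible term,
$$\int\{k(0)-k\}\,dG_l=D(0)-\nu-\xi_l(0)+k(0)A+\int\{k(0)-k\}\,dF_l.$$
The last integral is at most $Cpd^2$, so the right side is $\lesssim m^{-3\tau}\varepsilon$.

Put $v=m^{-\tau}t$, which is at least $(mp)^{-1/2}$. Since $k(0)-k(x)\ge v^2/C$ for $|x|\ge v$, the mass of $G_l$ outside $[-v,v]$ is $\lesssim m^{-\tau}p$. Its total mass is $p+A=p\{1+o(1)\}$. Thus $G[-v,v]\ge p/2$, whereas $P_n[-v,v]\le Cpv$ by (7). Some observation in $[-v,v]$ therefore has weight at least $1/(Cv)$. At that point (6) gives $D\ge m^\tau\gamma/(Ct)$, contradicting (26). The claim is proved.

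These teeth contribute a total positive error of at least $C^{-1}m^{-9\tau}\gamma^\vartheta$. For $9\tau<2\kappa$ this is incompatible with (17) and (25). ∎

## E Proofs of Theorems 3 and 4

**Theorem 3.** Choose $1<\alpha_1<\alpha_0<\min\{\alpha,1/(2\vartheta)\}$, and then $\mu_0,\mu_1$ with
$$\alpha_1\vartheta<\mu_1(a-1)<\mu_0(a-1)<\alpha_0\vartheta.$$
Put $N_i=n^{\mu_i}$ and $\Lambda_i=N_i^{2c+1-a}$ for $i=0,1$. Then $\Lambda_i\ge n^{-1/2}$. Because $a>2c+1$, the ratio $\Lambda_1/\Lambda_0$ is a positive power of $n$. We use the cells of appendix D with $m=n$.

*A very small parameter scores well.* Take $\gamma_0\in\Gamma_n$ with $\gamma_0\le n^{-\alpha_0}$, and write $q=q_{j,\gamma_0}$ and $g_h=g*\phi_h$. Lemma 6(a) gives $\nu>-N_0^{-a}$. By Lemma 5, any tooth with $n^\kappa\le l\le N_0$ and $A_l<0$ has
$$|A_l|\lesssim\varepsilon_l+s_l+N_0^{-a}.$$
Here $(\varepsilon_l+s_l)/p_l$ is bounded by a negative power of $n$. For a sufficiently large $C$, every tooth with $n^\kappa\le l\le N_0/(\log n)^C$ therefore keeps half its mass. On its cell, $-\log q\lesssim1$.

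Let $V$ be the union of these cells and $J_0$. By (16), $-\log q\lesssim n^{2c\kappa}$ on $V$. Treating the cases $|q-g_h|\le g_h/2$ and $|q-g_h|>g_h/2$ separately, and using (12) and $g_h\ge g/\lambda$, we get
$$\log(g_h/q)\lesssim n^{2c\kappa-1/2}/g\quad\text{on }V.$$
On the remaining cells, (16) gives $\log(g_h/q)(y)\le C(1+y^2)$.

These upper bounds are non-random functions. Their total $P$-integral is
$$\lesssim n^{2c\kappa-1/2}(n^{c\kappa}+N_0)+\Lambda_0\lesssim\Lambda_0$$
when $\kappa$ is small, since $n^{-1/2}\le N_0^{1-a}$. Markov's inequality gives $P^{(j)}\log(g_h/q)\lesssim\Lambda_0$.

Next, $g_h(y)/g(y)=\mathrm E\{\phi_\lambda(Z)/\phi_1(Z)\mid Y=y\}$. By Jensen's inequality,
$$P^{(j)}\log(g_h/g)\ge-\log\lambda+\tfrac12(1-\lambda^{-2})P^{(j)}\mathrm E(Z^2\mid Y)\ge-Ch^4-O_P(n^{-1/2}).$$
As $h^4\le n^{-1/2}$, we conclude that
$$-S_j(\gamma_0)\lesssim\Lambda_0.\tag{27}$$

*Intermediate parameters score badly.* Apply Lemma 6(b) with $(\alpha_1,\mu_1)$. For $\gamma\in[n^{-\alpha_1},\gamma_*]$, no training sample has a positive weight beyond $CN_1^c$. By (7), a fraction of order $N_1^{1-a}$ of each block lies beyond $2CN_1^c$. At those points $-\log q_{j,\gamma}$ is at least a constant multiple of $N_1^{2c}$.

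For any $q>0$,
$$\log q\le\log(q+n^{-2})+\min\{0,\log(n^2q)\}.$$
Lemma 2 therefore gives $S_j(\gamma)\le-\Lambda_1/C$, uniformly over this range of $\gamma$.

Comparison with (27) shows that $\Pr(n^{-\alpha_1}\le\hat\gamma\le\gamma_*)\to0$. Lemma 4 excludes $\hat\gamma>\gamma_*$. Hence $\Pr(\hat\gamma<n^{-\alpha_1})\to1$, and Theorem 1(b) completes the proof. ∎

**Theorem 4.** Choose $\alpha>1$ and $\mu$ as in Lemma 6(b), and put $N=n^\mu$. The weights tend to one as $\gamma\to\infty$. Hence $\Gamma_n$ contains a value $\gamma'$, possibly depending on the data, for which all training weights are at least $1/2$. Weights never exceed $n$, so
$$q_{j,\gamma'}\ge q_{j,\gamma}/(2n)\qquad\text{for every }\gamma.$$

Let $\gamma\in[n^{-\alpha},\gamma_*]$, and consider the cells with $C'N\le l\le2C'N$ for a large constant $C'$. By (7), each contains observations from every training sample, and each contains of order $nN^{-a}$ observations from every block. At these held-out points $-\log q_{j,\gamma'}\lesssim1$, whereas Lemma 6(b) gives $-\log q_{j,\gamma}\ge N^{2c}/C$. Consequently
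$$CV(\gamma')-CV(\gamma)\ge C^{-1}nN^{2c+1-a}-n\log(2n).$$
The right side tends to infinity because $a<2c+1$.

With probability tending to one, therefore, either $\hat\gamma<n^{-\alpha}$ or $\hat\gamma>\gamma_*$. In the first case the $L^1$ error is $2-o_P(1)$, by the uniform bounds in the proof of Theorem 1(b). In the second case Lemma 3 gives $\|\hat f_{\hat\gamma}-f\|_1\ge\|q-g\|_1>\epsilon$. ∎
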